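\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,boxed,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}

\title{Relative-Interior Solutions of the (Incomplete) Linear Assignment Problem in Linear Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dlask and Savchynskyy gave a linear-time algorithm that takes an optimal assignment and an optimal dual solution of the linear assignment problem (LAP) and returns a point in the relative interior of the set of dual optimizers. We give a short proof of their theorem, for the same algorithm and under the same assumptions. It rests on one identity: the total slack around a cycle is the same at all dual optimizers. Neither strict complementarity nor a description of the edges that lie in perfect matchings is needed. The argument also shows that the loop of the algorithm can be replaced by a single formula. Finally, we shorten the proof of their companion theorem on the incomplete LAP by observing that the mappings involved are surjective.
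\end{abstract}

\section{Introduction}

The \emph{linear assignment problem} (LAP) asks for a cheapest bijection between two finite sets. The dual of its linear programming (LP) formulation has many optimizers, and the choice among them matters when the LAP is solved repeatedly inside a larger method. For block-coordinate ascent, it is recommended in~\cite{werner} to choose from the relative interior of the set of optimizers. Motivated by bounds for the quadratic assignment problem, Dlask and Savchynskyy~\cite{ds} showed that such a choice costs only linear time once the LAP has been solved. This is their main result \cite[Theorem~4]{ds}, and our aim is to simplify its proof.

\paragraph{Related Work}
The proof in~\cite{ds} passes through the primal problem. It describes the relative interior of the primal optimal face using integrality of the assignment polytope, and carries the description to the dual by strict complementarity. The outcome is restated in terms of perfect matchings of the equality subgraph, and then in terms of directed cycles by a theorem of Tassa~\cite{tassa} (see also~\cite{regin}). An induction finally follows the edge sets of two graphs through the algorithm. We know of no other proof for this algorithm.

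The closest earlier work is by Sergeev, Schneider, and Butkovi\v{c}~\cite{ssb}. They characterize the relative interior of a max-algebraic subeigencone by critical cycles and apply this to the LAP. Our Lemma~\ref{le:cycle} is an additive form of one implication of their Theorem~3.7. Their argument uses the theory of Kleene stars, and their construction takes cubic time. Dual solutions that are tight exactly on the edges of optimal matchings were also constructed by repeatedly solving perturbed instances \cite[Lemma~6]{bbs} and, for zero-one costs, by averaging many dual optimizers \cite[Property~4]{claus}. Neither construction gives a linear time bound. Strongly connected components of tight constraints are also a known tool for finding the implied equalities of difference constraints, see~\cite{lm}.

\paragraph{Contribution}
We prove \cite[Theorem~4]{ds} directly from the definition of the relative interior. One telescoping sum replaces the chain formed by Theorems~1--3, Proposition~1, Corollary~1, and Lemma~1 of~\cite{ds}. The analysis of the algorithm then only has to show that certain slacks end up positive. We use two classical results, both also needed in~\cite{ds}: duality for the LAP, whose short proof we recall, and the linear-time computation of strongly connected components. We also give a one-step variant of the algorithm and a short proof of \cite[Theorem~5]{ds}, which extends the result to the incomplete LAP. The individual ingredients are standard, and what we contribute is the shorter route.

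\paragraph{Structure of the Paper}
Section~\ref{se:lap} treats the LAP. The proof of the main result consists of Lemma~\ref{le:cycle} and the proof of Theorem~\ref{th:main}. Section~\ref{se:ilap} treats the incomplete LAP. We keep the notation of~\cite{ds} where possible.

\section{The LAP and Its Relative-Interior Dual Solutions}\label{se:lap}

An instance of the LAP consists of finite sets $\V$ of \emph{vertices} and $\L$ of \emph{labels} of equal size and, for each $v\in\V$, a set $\L_v\subseteq\L$ of allowed labels with costs $\theta_v\colon\L_v\to\mathbb{R}$. An \emph{assignment} is a bijection $x\colon\V\to\L$ with $x_v\in\L_v$ for all $v$. It is \emph{optimal} if it minimizes the cost $\sum_v\theta_v(x_v)$. The primal LP minimizes $\sum_{v,\ell}\theta_v(\ell)\mu_v(\ell)$ over the doubly stochastic matrices $\mu$ supported on the allowed pairs. Its dual is
\begin{equation}\label{eq:dual}
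\max\ \sum_{v\in\V}\alpha_v+\sum_{\ell\in\L}\beta_\ell
\qquad\text{subject to}\qquad
\forall v\in\V,\ \ell\in\L_v:\ \alpha_v+\beta_\ell\le\theta_v(\ell).
\end{equation}
We denote the set of optimizers of~\eqref{eq:dual} by $D$.

Fix an optimal assignment $x$. Every label is $x_v$ for exactly one $v$, so the constraints of~\eqref{eq:dual} can be indexed by the \emph{arcs}
\[
\A=\{(u,v)\in\V\times\V\mid x_v\in\L_u\}.
\]
These include all loops $(v,v)$. The \emph{slack} of an arc at a point $y=(\alpha,\beta)$ is
\[
s_y(u,v)=\theta_u(x_v)-\alpha_u-\beta_{x_v},
\]
and the arc is \emph{tight} if its slack is zero.

By Egerv\'ary's theorem~\cite{egervary}, the optimal value of~\eqref{eq:dual} equals the cost of $x$.\footnote{We recall the usual proof. Summing the constraints of the loops bounds the dual objective by the cost of $x$. Give each arc $(u,v)$ the length $\theta_u(x_v)-\theta_v(x_v)$. No directed cycle has negative length, since passing the labels around it would improve $x$. Let $\alpha_u$ be the least length of a walk starting at $u$, and put $\beta_{x_v}=\theta_v(x_v)-\alpha_v$. Then $\alpha_u\le\theta_u(x_v)-\theta_v(x_v)+\alpha_v$ for every arc, so $(\alpha,\beta)$ is feasible, and it attains the bound.} The slacks of the loops add up to the cost of $x$ minus the dual objective. Therefore
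\begin{equation}\label{eq:D}
y\in D\quad\iff\quad\text{all slacks at $y$ are non-negative and all loops are tight at $y$.}
\end{equation}

\subsection{A Sufficient Condition for Lying in the Relative Interior}

A point $y$ of a convex set $S$ belongs to the \emph{relative interior} $\ri S$ if $S$ contains all points of the affine hull $\aff S$ that are sufficiently close to $y$. Below, a loop counts as a directed cycle.

\begin{lemma}[{cf.\ \cite[Theorem~3.7]{ssb}}]\label{le:cycle}
Let $y\in D$. If every arc tight at $y$ lies on a directed cycle of arcs tight at $y$, then $y\in\ri D$.
\end{lemma}
\begin{proof}
For any $z=(\alpha,\beta)\in D$ and any arc $(u,v)$, condition~\eqref{eq:D} gives
\[
s_z(u,v)=s_z(u,v)-s_z(v,v)=\theta_u(x_v)-\theta_v(x_v)+\alpha_v-\alpha_u.
\]
The terms $\alpha_v-\alpha_u$ cancel around a directed cycle, so the total slack of a cycle is constant on $D$. As slacks are non-negative on $D$, the arcs of a cycle that is tight at $y$ are tight throughout $D$.

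Slacks are affine functions, so all arcs tight at $y$, including the loops, are tight throughout $\aff D$. The other arcs have positive slack near $y$. By~\eqref{eq:D}, the points of $\aff D$ near $y$ belong to $D$.
\end{proof}

\subsection{Moving an Optimal Solution to the Relative Interior}

Suppose that a point of $D$ is given as input. Let $\F\subseteq\A$ consist of the arcs, other than loops, that are tight at this point. The set $\F$ stays fixed from now on. Let $V_1,\dots,V_n$ be the strongly connected components of $(\V,\F)$ in a topological order, meaning that
\begin{equation}\label{eq:order}
\text{if an arc of $\F$ leads from $V_i$ to $V_j$, then $i\le j$.}
\end{equation}
Tarjan's algorithm~\cite{tarjan} finds the components and such an order in time $O(|\V|+|\F|)$. An arc of $\A$ from $V_i$ to $V_j$ with $i\ne j$ is called \emph{crossing}, and we say that it \emph{leaves} $V_i$ and \emph{enters} $V_j$.

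Algorithm~\ref{al:ds} is \cite[Algorithm~1]{ds} written in terms of arcs. To compare the two, note that the arcs leaving $V_i$ correspond to the pairs $(v,\ell)$ with $v\in V_i$ and $\ell\in\L_v\setminus\{x_u\mid u\in V_i\}$. In running times, arithmetic operations and comparisons have unit cost.

\begin{algorithm}[ht]
\KwIn{LAP instance, optimal assignment $x$, dual optimizer $(\alpha,\beta)$}
Compute $\F$ and its components $V_1,\dots,V_n$ in a topological order\;
\For{$i=n,n-1,\dots,1$}{
\If{some arc of $\F$ enters $V_i$}{
$\delta:=$ the least current slack of an arc of $\A$ leaving $V_i$, or $1$ if there is no such arc\;
$\alpha_v:=\alpha_v+\delta/2$ and $\beta_{x_v}:=\beta_{x_v}-\delta/2$ for all $v\in V_i$\;
}}
\Return{$(\alpha,\beta)$}
\caption{The algorithm of Dlask and Savchynskyy.}\label{al:ds}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~4]{ds}}]\label{th:main}
The output of Algorithm~\ref{al:ds} lies in $\ri D$, and it is computed in time $O(\sum_{v\in\V}|\L_v|)$.
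\end{theorem}
\begin{proof}
The update of $V_i$ subtracts $\delta/2$ from the slacks of the arcs leaving $V_i$, each of which is at least $\delta$. It adds $\delta/2$ to the slacks of the arcs entering $V_i$ and changes no other slack. Thus, as long as $\delta>0$, the point stays feasible, positive slacks stay positive, and the arcs entering an updated component get positive slack.

We claim that all arcs leaving $V_i$ have positive slack when the algorithm reaches $i$. Assume this for all larger indices, so that all earlier updates had $\delta>0$, and take an arc leaving $V_i$. If it is not in $\F$, its slack has been positive from the start. If it is in $\F$, it enters some $V_j$ with $j>i$ by~\eqref{eq:order}. Then $V_j$ has already been updated, which made the slack positive. This proves the claim.

Hence every update has $\delta>0$ and every crossing arc ends with positive slack. All other arcs keep their input slacks. So the output lies in $D$ by~\eqref{eq:D}, and its tight arcs are the loops and the arcs of $\F$ inside the components. By strong connectivity, each of these lies on a cycle of such arcs, and Lemma~\ref{le:cycle} applies.

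For the running time, note that $|\A|=\sum_v|\L_v|\ge|\V|$. After tabulating $x^{-1}$, we find $\F$, order its components, and mark those entered by an arc of $\F$ in time $O(|\A|)$. The update of $V_i$ evaluates at most $\sum_{v\in V_i}|\L_v|$ slacks and changes $2|V_i|$ variables. Summing over $i$ gives $O(|\A|)$.
\end{proof}

This completes the proof of the main result. It used the updates only to give positive slack to the crossing arcs, and this can be done in one step. The device of adding a small multiple of the position in an ordering is familiar. For instance, it serves to break ties between prices in \cite[Lemma~8]{bbs}.

\begin{proposition}\label{pr:onestep}
Let $\sigma$ be the least positive slack at the input point $(\alpha,\beta)\in D$, or $1$ if no slack is positive. The point given by
\begin{equation}\label{eq:onestep}
\forall i\in\{1,\dots,n\},\ v\in V_i:\qquad
\alpha^*_v=\alpha_v+\frac{i\sigma}{n},\qquad \beta^*_{x_v}=\beta_{x_v}-\frac{i\sigma}{n}
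\end{equation}
lies in $\ri D$ and can be computed in linear time. Each of its non-zero slacks is at least $\sigma/n$.
\end{proposition}
\begin{proof}
The slack of an arc from $V_i$ to $V_j$ changes by $(j-i)\sigma/n$, so only crossing arcs are affected. A tight crossing arc gains at least $\sigma/n$ by~\eqref{eq:order}. Any other crossing arc retains at least $\sigma-(n-1)\sigma/n=\sigma/n$. As before, \eqref{eq:D} and Lemma~\ref{le:cycle} apply. Once the components are known, the computation takes one pass over $\A$ and one over $\V$.
\end{proof}

\begin{remark}
The connection with optimal assignments, from which~\cite{ds} starts, now follows as a consequence. At the output of either method, an arc $(u,v)$ is tight if and only if some optimal assignment gives the label $x_v$ to $u$. For the `if' part, apply~\eqref{eq:D} with that assignment in place of $x$. For the `only if' part, pass the labels of $x$ around a tight cycle through $(u,v)$. The resulting assignment uses only tight constraints, so its cost equals the dual objective.
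\end{remark}

\begin{example}
Let $\V=\{1,\dots,n\}$ with $n\ge2$, and let $\L_v=\{x_v,x_{v+1}\}$ with indices modulo $n$. Let all costs be zero except $\theta_n(x_1)=1$, and start from $\alpha=0$, $\beta=0$. Then $\F$ is the path $1\to2\to\dots\to n$ and $V_i=\{i\}$. The arc $(n,1)$ closes a cycle whose total slack is $1$ at every optimizer. Algorithm~\ref{al:ds} distributes this slack by repeated halving, which leaves $2^{1-n}$ on the arc $(1,2)$. Formula~\eqref{eq:onestep} gives $1/n$ to every arc of the cycle. Since the total is fixed, the bound $\sigma/n$ in Proposition~\ref{pr:onestep} cannot be improved by any method.
\end{example}

\section{The Incomplete LAP: Transferring Relative-Interior Solutions}\label{se:ilap}

In the \emph{incomplete LAP} (ILAP), the label set is $\K\cup\{\#\}$, with no restriction on $|\K|$. Each label of $\K$ may be used at most once. The dummy label $\#\notin\K$ belongs to every $\L_v$ and may be used any number of times. In this section, $v$ ranges over $\V$, $\ell$ ranges over $\K$, and a pair $(v,\ell)$ occurs only if $\ell\in\L_v$. The primal and dual LPs of the ILAP are
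\begin{align}
&\min\Big\{\sum_{v,\ell}\theta_v(\ell)\mu_v(\ell)+\sum_v\theta_v(\#)\mu_v(\#)\ \Big|\ \mu\ge0,\ \mu_v(\#)+\sum_\ell\mu_v(\ell)=1,\ \sum_v\mu_v(\ell)\le1\Big\},\label{eq:ip}\\
&\max\Big\{\sum_v\alpha_v+\sum_\ell\beta_\ell\ \Big|\ \alpha_v+\beta_\ell\le\theta_v(\ell),\ \alpha_v\le\theta_v(\#),\ \beta_\ell\le0\Big\}.\label{eq:id}
\end{align}

\paragraph{Reduction}
The reduction of~\cite{ds} builds a LAP of linear size whose vertices and labels are two copies of $\V\cup\K$. Its allowed pairs and their costs are
\begin{equation}\label{eq:red}
\theta'_v(\ell)=\theta'_\ell(v)=\theta_v(\ell)/2,\qquad \theta'_v(v)=\theta_v(\#),\qquad \theta'_\ell(\ell)=0.
\end{equation}
Its primal solutions $\mu'$ and dual solutions $(\alpha',\beta')$ are sent back by the linear mappings
\begin{align}
\mu_v(\ell)&=\big(\mu'_v(\ell)+\mu'_\ell(v)\big)/2, & \mu_v(\#)&=\mu'_v(v),\label{eq:mp}\\
\alpha_v&=\alpha'_v+\beta'_v, & \beta_\ell&=\alpha'_\ell+\beta'_\ell.\label{eq:md}
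\end{align}

\paragraph{Properties of the Mappings}
In~\cite{ds}, these mappings are analyzed by verifying strict complementarity for each type of constraint. We use a standard fact instead.

\begin{lemma}[{cf.\ \cite[Theorem~6.6]{rockafellar}}]\label{le:open}
If $T$ is a linear mapping between finite-dimensional spaces and $S$ is a convex subset of its domain, then $T(\ri S)\subseteq\ri T(S)$.
\end{lemma}
\begin{proof}
The restriction $T\colon\aff S\to\aff T(S)$ is affine and surjective, hence open. It therefore sends $\ri S$ to a subset of $T(S)$ that is open in $\aff T(S)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5]{ds}}]\label{th:ilap}
The mappings~\eqref{eq:mp} and~\eqref{eq:md}, from the primal and dual LPs of the LAP~\eqref{eq:red} to~\eqref{eq:ip} and~\eqref{eq:id}, respectively, send feasible solutions to feasible solutions, optimizers to optimizers, and relative-interior optimizers to relative-interior optimizers.
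\end{theorem}
\begin{proof}
The instance~\eqref{eq:red} is symmetric. Hence transposing $\mu'$, or exchanging $\alpha'$ with $\beta'$, preserves feasibility, the objective value, and the image under the mapping. So does averaging a solution with this mirror image. To determine the images of the feasible solutions and their objective values, we may therefore restrict ourselves to symmetric solutions.

For these, the mappings are just changes of variables. If $\alpha'=\beta'$, then $\alpha'_v=\alpha_v/2$ and $\alpha'_\ell=\beta_\ell/2$, and this substitution turns the dual of~\eqref{eq:red} into~\eqref{eq:id}. If $\mu'$ is symmetric, then $\mu'_v(\ell)=\mu'_\ell(v)=\mu_v(\ell)$ and $\mu'_v(v)=\mu_v(\#)$. The objectives then agree, and the column constraints repeat the row constraints. Row $v$ gives the equation in~\eqref{eq:ip}, and row $\ell$ gives the inequality, with $\mu'_\ell(\ell)\ge0$ as its slack variable.

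Thus each mapping sends one feasible set \emph{onto} the other and preserves the objective value. It consequently sends one set of optimizers onto the other, and Lemma~\ref{le:open} applies.
\end{proof}

\section{Conclusion}

The theorem of Dlask and Savchynskyy follows from two observations about slacks. A tight cycle stays tight at every dual optimizer, and all other tight arcs can be loosened by shifting the strongly connected components in topological order. The shifts can be made one after another (Algorithm~\ref{al:ds}) or all at once (Proposition~\ref{pr:onestep}), and Theorem~\ref{th:ilap} carries either result to the ILAP. The two methods generally return different points. We have not tested which of them gives better bounds when used in dual ascent for the quadratic assignment problem.

\end{document}
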